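# On the Number of Damping Parameters in Extra-Gradient Methods for Nonconvex-Nonconcave Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The damped Proximal Point Method (PPM) and the damped Extra-Gradient Method (EGM) converge linearly on nonconvex-nonconcave minimax problems with sufficiently dominant interaction. Both use one damping parameter. We determine what can be done with $m$ of them, at the same oracle cost per iteration. Positive interaction dominance turns out to be the first level of a hierarchy. At level $m$, using $m$ damping parameters gives global linear convergence. Conversely, if any constant-coefficient method with $m$ stored vectors and one gradient or proximal call per iteration solves the two-dimensional quadratics of a class, then the class is at level $m$. For interaction $\bar A$ and nonconvexity $\rho$, the exact threshold is $\bar A>\rho/(2m)$ with proximal steps and $\bar A>\rho/(2m-2)$ with gradient steps. For nonmonotone operators satisfying an angle bound, logarithmically many damping parameters give a complexity polynomial in the condition number, with an exponent within a factor $\sqrt2$ of a lower bound.

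## 1 Introduction

Minimax problems in machine learning are rarely convex-concave, and first-order methods often cycle or diverge on them. We seek a stationary point of
$$\min_x\max_y L(x,y),$$
that is, a zero of $F(z)=(\nabla_xL(z),-\nabla_yL(z))$, where $z=(x,y)\in\mathbb R^d$. The basic steps of Gradient Descent-Ascent (GDA), PPM and EGM are, respectively,
$$T(z)=z-hF(z),\qquad T(z)=(I+sF)^{-1}(z),\qquad T(z)=z-hF(z-hF(z)).\tag{1}$$
Damping replaces the iteration $z_{k+1}=T(z_k)$ by
$$z_{k+1}=(1-\lambda)z_k+\lambda T(z_k).$$

Grimmer, Lu, Worah and Mirrokni [1] proved that damped PPM converges linearly under *positive interaction dominance*. Hajizadeh, Lu and Grimmer [2] treated damped EGM under a further restriction on the step-size. Both papers show that the condition is tight on the quadratics
$$-\tfrac{\rho}{2}x^2+\bar Axy+\tfrac{\rho}{2}y^2.\tag{2}$$

These tightness statements concern a single $\lambda$. Suppose instead that we keep $m$ copies of the iterate, take one step from their weighted average, and move each copy toward the result with its own damping parameter. How much interaction is needed then?

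In this paper, we define interaction dominance of order $m$, and show that it is exactly the condition under which $m$ damping parameters suffice. No other constant-coefficient use of $m$ stored vectors, such as momentum, optimism or anchoring, solves a larger class. The least order of a class is therefore the least memory with which it can be solved, and it can be read off from quadratics like (2).

Section 1.1 reviews earlier work and Section 1.2 defines the hierarchy. Section 2 relates it to interaction dominance and proves an averaging lemma. Section 3 presents the algorithm. Section 4 states and proves the results and establishes their tightness.

### 1.1 Related Literature

Nonnegative interaction dominance is equivalent to negative comonotonicity [2, 3]. Damped extragradient methods for this setting, and for its weak Minty relaxation, are studied in [4, 5], and relaxed PPM in [6]. Alacaoglu, Kim and Wright [7] handle every comonotonicity modulus below the reciprocal of the Lipschitz constant. Gadjov and Pavel [8] use one moving anchor for hypomonotone games. These results allow nonmonotonicity through a single comonotonicity-type inequality, which corresponds to one finite link in Definition 1.1 below. Hamiltonian gradient descent [9] takes a different route, using Hessian-vector products and a Lipschitz Hessian.

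| Algorithm | Explicit | Setting | Complexity |
|---|---|---|---|
| Damped PPM [1] | no | positive interaction dominance | $O(\log\frac1\epsilon)$ |
| Damped EGM [2] | yes | the same, with a step-size restriction | $O(\log\frac1\epsilon)$ |
| Inexact Halpern [7] | yes | negatively comonotone, modulus $<1/\beta$ | $\tilde O(\frac1\epsilon)$ |
| Multiply damped EGM (**this paper**) | yes | interaction dominance of any order | $O(\log\frac1\epsilon)$ |

*Table 1: Guarantees for $\beta$-smooth nonconvex-nonconcave problems.*

Averaging at several rates appears in aggregated momentum [10] and nested Lookahead [11, 12]. The analysis in [12] concerns minimization, or assumes that the inner method already converges linearly. We know of no earlier characterization of the nonmonotone problems solvable with a given memory.

Our tools have classical sources. We describe problem classes by scaled relative graphs [13]. Our model of algorithms follows [14, 15]. Lemma 2.1 is an integral quadratic constraint, and the continuation step in Section 4.3 is the homotopy argument of Megretski and Rantzer [16]. The weights in Theorem 2 imitate a fractional derivative, whose stability sector for linear systems is due to Matignon [17]. Proposition 4.1 uses the polynomial method, as in [18]. In control theory, Smith and Sondergeld [19] showed that stable compensators may need arbitrarily high order.

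### 1.2 Notations and Assumptions

For $z\ne z'$, write $\Delta z=z-z'$ and $\Delta F=F(z)-F(z')$. The pair determines a complex number $\xi$, up to conjugation, by
$$|\xi|=\frac{\|\Delta F\|}{\|\Delta z\|},\qquad \operatorname{Re}\xi=\frac{\langle\Delta F,\Delta z\rangle}{\|\Delta z\|^2}.$$
These numbers form the *scaled relative graph* of $F$. For $K\subset\mathbb C$, let $\mathcal F(K)$ be the class of all maps $F:\mathbb R^d\to\mathbb R^d$, in any dimension, whose scaled relative graph lies in $K$. They need not come from a minimax objective. For example, $\beta$-smoothness means $|\xi|\le\beta$, and $\rho$-weak convexity-concavity means $\operatorname{Re}\xi\ge-\rho$.

**Assumption 1.1.** The set $K$ is compact, symmetric about the real axis, and contained in $\{|\xi|\le\beta\}$. It contains a positive real number.

The last condition says that the class contains $\frac\mu2(x^2-y^2)$ for some $\mu>0$. It is used only for necessity, where it rules out running a method on $-F$. For every $\xi\in K$, the class contains
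$$L_\xi(x,y)=\tfrac12(\operatorname{Re}\xi)(x^2-y^2)-(\operatorname{Im}\xi)\,xy,$$
whose operator multiplies $x+iy$ by $\xi$.

Put $\delta(t)=\operatorname{dist}(-t,K)$. Every $F\in\mathcal F(K)$ satisfies
$$\|\Delta F+t\Delta z\|\ge\delta(t)\|\Delta z\|.\tag{3}$$
If $\delta(t)>0$, then $F+tI$ is a bijection: it is injective with closed range, and its range is open by invariance of domain.

**Definition 1.1.** An interval $[t,t']$ with $0\le t<t'<\infty$ is a *link* if $K$ misses the closed disc with diameter $[-t',-t]$. Equivalently,
$$\operatorname{Re}\big[(\xi+t)\overline{(\xi+t')}\big]>0\qquad\text{for all }\xi\in K.\tag{4}$$
The interval $[t,\infty]$ is a link if $\operatorname{Re}\xi>-t$ on $K$. For $s\ge0$, the set $K$ is *interaction dominant of order $m$ at $s$* if there are points $0=t_0<\dots<t_m=1/s$ such that every $[t_{j-1},t_j]$ is a link. Here $1/0=\infty$.

Subintervals of links are links. Hence order $m$ implies order $m+1$, and it is enough to cover $[0,1/s]$ by at most $m$ links.

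## 2 Preliminaries

Recall from [1, 2] that a $\rho$-weakly convex-weakly concave $L\in C^2$ is positive interaction dominant at $s\in(0,1/\rho)$ if, for some $\alpha>0$ and all $z$,
$$\begin{aligned}M_x&:=\nabla^2_{xx}L+\nabla^2_{xy}L\,(s^{-1}I-\nabla^2_{yy}L)^{-1}\nabla^2_{yx}L\succeq\alpha I,\\ M_y&:=-\nabla^2_{yy}L+\nabla^2_{yx}L\,(s^{-1}I+\nabla^2_{xx}L)^{-1}\nabla^2_{xy}L\succeq\alpha I.\end{aligned}$$
This is the first level of the hierarchy, and every level can be checked on the Hessian.

**Proposition 2.1.** *Let $L\in C^2$ be $\beta$-smooth and $\rho$-weakly convex-weakly concave, and let $K$ be the closure of the scaled relative graph of $F$. Then*
$$\delta(t)=\inf_z\sigma_{\min}(\nabla F(z)+tI).$$
*For $0<s<1/\rho$, the function $L$ is positive interaction dominant at $s$ if and only if $K$ has order one at $s$.*

*Proof.* Letting $z'\to z$ in (3) shows that $\delta(t)$ is at most the infimum. If the infimum is positive, Hadamard's global inverse theorem makes $F+tI$ a diffeomorphism of $\mathbb R^d$. The derivative of its inverse is bounded by the reciprocal of the infimum, which gives the opposite inequality.

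Let $R=(I+s\nabla F)^{-1}$. By block inversion, the symmetric part of $R$ is block diagonal, with positive definite blocks $(I+sM_x)^{-1}$ and $(I+sM_y)^{-1}$. So positive interaction dominance says that $\langle w,w-Rw\rangle/\|w\|^2$ has a positive lower bound. With $w=v+s\nabla Fv$,
$$\langle w,w-Rw\rangle=s^2\Big(\big\|\nabla Fv+\tfrac1{2s}v\big\|^2-\tfrac1{4s^2}\|v\|^2\Big).$$
Since $(1-s\rho)\|v\|\le\|w\|\le(1+s\beta)\|v\|$, the condition is equivalent to $\delta(\frac1{2s})>\frac1{2s}$. This says that $[0,1/s]$ is a link. ∎

We next describe damping as a filter. For a sequence $v=(v_k)_{k\ge0}$ and $0<\lambda<1$, define
$$(A_\lambda v)_0=0,\qquad (A_\lambda v)_{k+1}=(1-\lambda)(A_\lambda v)_k+\lambda v_k,\qquad H_\lambda=I-A_\lambda.$$
On generating functions $\hat v(\zeta)=\sum_k v_k\zeta^k$, these commuting operators multiply by
$$A_\lambda(\zeta)=\frac{\lambda\zeta}{1-(1-\lambda)\zeta},\qquad H_\lambda(\zeta)=\frac{1-\zeta}{1-(1-\lambda)\zeta}.$$
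The constant sequence $\mathbf 1$ has $(H_\lambda\mathbf 1)_k=(1-\lambda)^k$.

Given $r>1$, put $\|v\|_N^2=\sum_{k\le N}r^{2k}\|v_k\|^2$, where $N=\infty$ is allowed. By Parseval's identity, a filter whose symbol is analytic on $|\zeta|\le r$ has norm at most the maximum modulus of that symbol, for every $N$.

The next lemma says that a quadratic inequality between pairs of points survives filtering.

**Lemma 2.1.** *Let $Q$ be a quadratic form with $Q(X_k)\ge0$ and $Q(X_k-X_l)\ge0$ for all $k,l$. If $r^2(1-\lambda)\le1$, then for every finite $N$,*
$$\sum_{k\le N}r^{2k}Q\big((H_\lambda X)_k\big)\ge0.$$

*Proof.* Let $\pi_0$ be the point mass at $0$. Let $\pi_{k+1}$ be the mixture of $\pi_k$, with weight $1-\lambda$, and the point mass at $X_k$, with weight $\lambda$. The mean of $\pi_k$ is $(A_\lambda X)_k$. The quantity
$$V_k=\tfrac12\iint Q(Y-Y')\,d\pi_k(Y)\,d\pi_k(Y')$$
is nonnegative, and $V_0=0$. The formula for the variance of a mixture gives
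$$V_{k+1}=(1-\lambda)V_k+\lambda(1-\lambda)Q\big((H_\lambda X)_k\big).$$
Thus $\lambda(1-\lambda)$ times the sum in the statement equals
$$r^{2N}V_{N+1}+\big(1-r^2(1-\lambda)\big)\sum_{k=1}^Nr^{2k-2}V_k\ge0.\qquad∎$$

## 3 Multiply Damped EGM

> **Algorithm 1 (multiple damping).**
> **Input:** $z_0$, a step $T$ from (1), weights $p_1,\dots,p_m>0$ with sum one, and damping parameters $\lambda_1,\dots,\lambda_m\in(0,1)$.
> Set $w_0^j=z_0$ for all $j$. For $k=0,1,\dots$:
> 1. Average: $z_k=\sum_jp_jw_k^j$.
> 2. Take one step: $u_k=T(z_k)$.
> 3. Damp: $w_{k+1}^j=(1-\lambda_j)w_k^j+\lambda_ju_k$ for each $j$.

For $m=1$, this is damped PPM [1] or damped EGM [2]. The number of oracle calls per iteration does not depend on $m$.

We compare Algorithm 1 with every other constant-coefficient use of $m$ vectors.

**Definition 3.1.** A *method with memory $m$ and proximal parameter $s\ge0$* is given by a real $m\times m$ matrix $M$ and vectors $b,p,e\in\mathbb R^m$ with $Me=e$ and $p^Te=1$. It starts from $w_0^j=e_jz_0$ and iterates
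$$z_k=\sum_jp_jw_k^j,\qquad u_k=(I+sF)^{-1}(z_k),\qquad w_{k+1}^i=\sum_jM_{ij}w_k^j-b_iF(u_k).$$

The conditions involving $e$ say that the method stays put when started at a stationary point. The coefficients may have any sign. For $s=0$ the method is explicit and uses one gradient per iteration. GDA has memory one, while optimistic GDA and the momentum methods have memory two. Algorithm 1 has this form for the PPM step, and for the GDA step with $s=0$.

EGM is usually analyzed as an approximate proximal step. We instead view it as an exact proximal step for a nearby operator.

**Proposition 3.1.** *Let $F\in\mathcal F(K)$ and $0<h\beta\le\frac14$, and let $T$ be the GDA or EGM step. Then $T=(I+hG)^{-1}$ for a map $G\in\mathcal F(K_h)$ with the same zeros as $F$, where*
$$K_h=\big\{\varrho e^{i\varphi}\xi:\ \xi\in K,\ |\varrho^{-1}-1|\le3h\beta,\ |\varphi|\le\arcsin(3h\beta)\big\}.$$

*Proof.* Write $u=T(z)=z-hF(\tilde z)$, with $\tilde z=z$ for GDA and $\tilde z=z-hF(z)$ for EGM. The map $I-T$ is a contraction, so $T$ is a bijection. Define $G(u)=F(\tilde z)$. Then $z=u+hG(u)$.

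For EGM, two inputs satisfy $\|\Delta z\|\le\frac43\|\Delta\tilde z\|$, and therefore
$$\|\Delta u-\Delta\tilde z\|\le h\beta\big(\|\Delta z\|+\|\Delta\tilde z\|\big)\le3h\beta\|\Delta\tilde z\|.$$
The same bound holds for GDA. Replacing $\Delta\tilde z$ by $\Delta u$ thus changes its length by a factor within $3h\beta$ of one, and its direction by at most $\arcsin(3h\beta)$. Hence $G\in\mathcal F(K_h)$.

Finally, $\|F(\tilde z)-F(z)\|\le h\beta\|F(z)\|$. So $F(\tilde z)=0$ if and only if $F(z)=0$, and in that case $u=z$. ∎

## 4 Main Result

### 4.1 Convergence Result

**Theorem 1.** *Let $K$ satisfy Assumption 1.1, and let $m\ge1$ and $s\ge0$. The following are equivalent.*

*(i) Some method with memory $m$ and proximal parameter $s$ is well defined on every $L_\xi$, $\xi\in K$, and has $z_k\to0$ from every $z_0$.*

*(ii) $K$ is interaction dominant of order $m$ at $s$.*

*(iii) Algorithm 1, with $m$ damping parameters and one choice of coefficients, converges linearly from every $z_0$ to the unique zero of every $F\in\mathcal F(K)$. It uses the PPM step of size $s$ if $s>0$, and a GDA step if $s=0$.*

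*If $s=0$ and (ii) holds, then (iii) holds with both the GDA step and the EGM step, for every sufficiently small $h$.*

*More precisely, let $s>0$, and let the links have lengths $a_j$ and midpoints $\bar t_j$. Choose $\varepsilon\in(0,1]$ with $\delta(\bar t_j)\ge(\frac12+\varepsilon)a_j$ for all $j$, and put*
$$q=\varepsilon^2/16,\qquad p_j=sa_j,\qquad\lambda_j=q^{m+1-j},\qquad\sigma=q^{m+1}.$$
*Then*
$$\|F(u_k)\|\le\tfrac32\,\sigma^{-1/2}(1-\sigma)^k\|F(z_0)\|.\tag{5}$$

To make this concrete, take $\bar A,\rho>0$ and $\beta^2\ge\rho^2+\bar A^2$, and define
$$K_{\rm int}=\{\xi:\ |\xi|\le\beta,\ \operatorname{Re}\xi\ge-\rho,\ |\xi+t|\ge\bar A\text{ for all }t\ge0\}.$$
By Proposition 2.1, its $C^2$ objectives are the $\beta$-smooth, $\rho$-weakly convex-weakly concave ones with $\sigma_{\min}(\nabla F+tI)\ge\bar A$ for all $t\ge0$. They include the quadratics (2) with any curvature in $[0,\rho]$. They also include every $\beta$-smooth objective whose diagonal Hessian blocks have norm at most $\rho$ and whose interaction block is square with singular values at least $\rho+\bar A$.

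**Corollary 1.** *The least memory $m$ with which $\mathcal F(K_{\rm int})$ can be solved is as follows.*

*(a) With a proximal step of freely chosen size $s\in(0,1/\rho)$, it is $\lfloor\rho/(2\bar A)\rfloor+1$.*

*(b) With one gradient per iteration, it is $\lfloor\rho/(2\bar A)\rfloor+2$.*

*(c) If $F(u_k)$ in Definition 3.1 is replaced by the extra-gradient $F(z_k-hF(z_k))$, with freely chosen $h>0$, then*
$$\frac{\rho}{2\bar A}-\frac34<m\le\Big\lfloor\frac{\rho}{2\bar A}\Big\rfloor+2.$$

*Algorithm 1 attains all three upper bounds.*

The rate (5) decays exponentially in $m$, with a base that we did not optimize. It can be sharpened under an angle bound. For $0<c<1$ and $\kappa=\beta/\mu\ge2$, let
$$K_{\rm ang}=\{\xi:\ \mu\le|\xi|\le\beta,\ \operatorname{Re}\xi\ge-c|\xi|\}.$$
This class consists of the bi-Lipschitz maps with $\langle\Delta F,\Delta z\rangle\ge-c\|\Delta F\|\|\Delta z\|$. The limit $c=0$ is monotonicity.

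**Theorem 2.** *Let $\gamma>\pi/(2\arccos\sqrt c)$. Algorithm 1, with the EGM or GDA step and $O(\log\kappa)$ suitable damping parameters, satisfies $\|z_k-z^*\|\le\epsilon\|z_0-z^*\|$ on all of $\mathcal F(K_{\rm ang})$ after*
$$O\big(\kappa^\gamma\log(\kappa/\epsilon)\big)$$
*iterations. Here $z^*$ is the zero of $F$, and the constants depend only on $c$ and $\gamma$.*

**Remark 1.** Order two at $s=0$ means that $[0,t]$ and $[t,\infty]$ are links for some $t$. By Proposition 2.1, this is positive interaction dominance at a step-size below $1/\rho$, the standing assumption of [2]. That assumption is therefore the exact limit of all explicit methods with memory two. A third vector already goes beyond it.

**Remark 2.** The logarithmic memory in Theorem 2 is needed for convergence at any speed. For a link $[t,t']\subset[\mu,\beta]$, apply (4) to the point with modulus $\sqrt{tt'}$ and real part $-c\sqrt{tt'}$. This gives $t'/t<4/c^2$. By Theorem 1, a method using one gradient per iteration needs
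$$m\ge\frac{\log\kappa}{2\log(2/c)}.$$

**Remark 3.** Proposition 4.1 gives the lower bound $\pi/(2\arccos c)$ for the exponent. The two exponents differ by a factor of at most $\sqrt2$, because $\cos(\sqrt2x)\le\cos^2x$ on $[0,\pi/2]$. Both tend to $1$ as $c\to0$. For comparison, this class has comonotonicity modulus $c/\mu$, so the guarantee of [7] covers it only when $c<1/\kappa$.

**Remark 4.** The memory bounds concern constant scalar coefficients and the stated oracles. They do not cover time-varying coefficients, inner loops, or methods such as [9] that exploit the symmetry of $\nabla^2L$. The convergence results use neither that symmetry nor differentiability of $F$.

### 4.2 Proof of Convergence in Theorem 1

The implication (iii)⇒(i) is immediate, and (i)⇒(ii) is proved in Section 4.4. Here we assume (ii). The idea is to use the $j$th link at time scale $1/\lambda_j$, where the other copies have little effect.

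First let $s>0$. Both $\delta(0)$ and $\delta(1/s)$ are positive, so $F$ has a unique zero $z^*$ and the proximal step is defined. Put $r=1/(1-\sigma)$, $A_j=A_{\lambda_j}$, $H_j=H_{\lambda_j}$, and
$$v_k=u_k-z_0,\qquad g_k=F(u_k)-F(z_0).$$
Then $u_k-w_k^j=(H_jv)_k$. The identity $sF(u_k)=z_k-u_k$ becomes
$$g=-F(z_0)\mathbf 1-\sum_ia_iH_iv.\tag{6}$$

*Filter bounds.* We have $\sigma\le q\lambda_j$ and $\lambda_j\le q\le\frac1{16}$. Thus $r^2(1-\lambda_j)\le1$, and $\lambda_j\|H_j\mathbf 1\|_N^2\le1$. The symbol of $A_j$ maps $|\zeta|\le r$ onto the disc with diameter
$$\Big[-\frac{\lambda_j}{2-\lambda_j-\sigma},\ \frac{\lambda_j}{\lambda_j-\sigma}\Big]\subset\Big[-\frac q{1-q},\ \frac1{1-q}\Big].$$
Consequently
$$\|A_j\|,\ \|H_j\|\le\frac1{1-q},\qquad\big\|A_j-\tfrac12\big\|\le\frac12+\frac q{1-q}.\tag{7}$$
The symbols also give the identity $\lambda_jA_iH_j=\lambda_iA_jH_i$.

*One inequality for each link.* By (3), Lemma 2.1 applies to $X_k=(v_k,g_k)$ and the form $Q(v,g)=\|g+\bar t_jv\|^2-\delta(\bar t_j)^2\|v\|^2$. It yields
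$$(\tfrac12+\varepsilon)a_j\|H_jv\|_N\le\|H_j(g+\bar t_jv)\|_N.$$
Since $\bar t_j=\sum_{i<j}a_i+a_j/2$, equation (6) and the identity above give
$$H_j(g+\bar t_jv)=-F(z_0)H_j\mathbf 1+a_j(A_j-\tfrac12)H_jv+\sum_{i<j}a_i\frac{\lambda_i}{\lambda_j}A_jH_iv-\sum_{i>j}a_iH_jH_iv.$$
Set $Y_j=a_j\sqrt{\lambda_j}\,\|H_jv\|_N$ for a finite $N$. Multiplying by $\sqrt{\lambda_j}$ and using (7), we obtain
$$\varepsilon Y_j\le\|F(z_0)\|+\frac q{1-q}Y_j+\frac1{1-q}\sum_{i\ne j}q^{|i-j|/2}Y_i.$$

*Conclusion.* The coefficients of the $Y_i$ on the right sum to at most
$$\frac q{1-q}+\frac{2\sqrt q}{(1-q)(1-\sqrt q)}\le\frac\varepsilon{15}+\frac{32\varepsilon}{45}=\frac{7\varepsilon}9.$$
Hence $\max_jY_j\le\frac9{2\varepsilon}\|F(z_0)\|$. Taking $N=k$ and using (6),
$$r^k\|F(u_k)\|\le\sum_j\frac{Y_j}{\sqrt{\lambda_j}}\le\frac9{2\varepsilon}\cdot\frac43\,q^{-m/2}\|F(z_0)\|,$$
which is (5). Linear convergence follows from $\|z_k-z^*\|\le(s+1/\delta(0))\|F(u_k)\|$.

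Now let $s=0$. The compact set $K$ has positive distance from the $m-1$ discs and the half-plane given by the links. For small $h$, the set $K_h$ misses them too, and $t_{m-1}<1/h$. So $K_h$ has order $m$ at $h$. By Proposition 3.1, the case already proved applies to $G$, for both GDA and EGM. ∎

### 4.3 Proof of Theorem 2

Put $\nu=1/\gamma\in(0,1)$ and $c_\nu=\cos(\pi\nu/2)$, so that $c_\nu^2>c$. Fix $\bar c\in(c,c_\nu^2)$ and let $\Gamma=c_\nu^2-\bar c$. Choose $h\beta$ to be a small constant. By Proposition 3.1, $T=(I+\Phi)^{-1}$, where $\Phi=hG$ satisfies
$$\bar\mu\|\Delta u\|\le\|\Delta\Phi\|\le\|\Delta u\|,\qquad\langle\Delta\Phi,\Delta u\rangle\ge-\bar c\,\|\Delta\Phi\|\|\Delta u\|.\tag{8}$$
Here $\bar\mu=h\mu/2$ is a constant multiple of $1/\kappa$. Below, $C$ denotes constants depending only on $c$ and $\gamma$.

*Step 1: the damping parameters.* For small $\theta,\sigma>0$, let $\tau_j$ run over the integer powers of $e^\theta$ in $[\sigma,1/\theta]$. Set
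$$\psi(y)=\frac{\theta\sin\pi\nu}{\pi}\sum_j\frac{\tau_j^\nu\,y}{y+\tau_j}.$$
This is a truncated Riemann sum for
$$y^\nu=\frac{\sin\pi\nu}\pi\int_{\mathbb R}\frac{e^{\nu x}y}{y+e^x}\,dx.$$
For $\operatorname{Re}y\ge0$, the integrand and its $x$-derivative are at most $2\min\{e^{\nu x},|y|e^{(\nu-1)x}\}$ in modulus. So the quadrature error is at most $C\theta|y|^\nu$, and the two omitted tails are at most $C\sigma^\nu$ and $C\theta^{1-\nu}|y|$. Thus
$$|\psi(y)-y^\nu|\le C(\theta^{1-\nu}|y|^\nu+\sigma^\nu)\qquad(\operatorname{Re}y\ge0,\ |y|\le2).\tag{9}$$

Take $\lambda_j=(\sigma+\tau_j)/(1+\tau_j)$ and substitute $y=1-(1-\sigma)\zeta$. Then
$$\frac y{y+\tau_j}-\frac\sigma{\sigma+\tau_j}=\frac{\tau_j(1-\sigma)}{(1+\tau_j)(\sigma+\tau_j)}H_{\lambda_j}(\zeta).$$
Therefore
$$\phi(\zeta):=\frac{\psi(y)-\psi(\sigma)}{\psi(1)-\psi(\sigma)}=\sum_jp_jH_{\lambda_j}(\zeta)$$
defines positive weights $p_j$. Setting $\zeta=0$ shows that they sum to one.

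Work on the circle $|\zeta|=r:=1/(1-\sigma)$, and put $\Lambda=|1-\zeta|$. There $\operatorname{Re}y\ge0$, $|y|\le2$, $\sigma\le\Lambda\le3$ and $\big|\Lambda-|y|\big|\le2\sigma$. The function $\chi=\Lambda^\nu e^{i\nu\arg y}$ satisfies $\operatorname{Re}\chi\ge c_\nu\Lambda^\nu$. By (9), we can take $\theta$ to be a small constant and $\sigma$ a small constant times $\kappa^{-\gamma}$ so that
$$|\phi-\chi|\le\frac\Gamma{10}(\Lambda^\nu+\bar\mu).\tag{10}$$
The number of damping parameters is $O(\log\kappa)$.

*Step 2: an estimate for decaying sequences.* For $\omega\ge1$, define $\mathcal T_\omega v=g+\phi v$, where $g_k=\omega\Phi(z^*+v_k)$. We claim that
$$\|v\|_\infty\le B\|\mathcal T_\omega v\|_\infty,\qquad B=\frac7{\Gamma\sigma},\tag{11}$$
whenever the weighted norm $\|v\|_\infty$ of Section 2 is finite.

On the circle,
$$|H_\lambda|^2=\frac1{1-\lambda}\cdot\frac{\Lambda^2}{\Lambda^2+t},\qquad t=\frac{\lambda\,(1-r^2(1-\lambda))}{1-\lambda}.$$
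As $\lambda$ ranges over the values allowed in Lemma 2.1, $t$ ranges over $[0,\infty)$. Write $n_t=\Lambda^2/(\Lambda^2+t)$, and let $\oint$ denote the mean over the circle. By (8), the lemma applies to the forms $2\langle g,v\rangle+\bar c(x\|g\|^2+\|v\|^2/x)$ for $x>0$, and to $\|g\|^2-\bar\mu^2\|v\|^2$. Letting $N\to\infty$, using Parseval's identity and optimizing over $x$ gives
$$-\oint n_t\operatorname{Re}\langle\hat g,\hat v\rangle\le\bar c\Big(\oint n_t\|\hat g\|^2\Big)^{1/2}\Big(\oint n_t\|\hat v\|^2\Big)^{1/2},\qquad\bar\mu^2\oint n_t\|\hat v\|^2\le\oint n_t\|\hat g\|^2.$$

Define
$$U^2=\oint\Lambda^{1+\nu}\|\hat v\|^2,\qquad W^2=\oint\Lambda^{1-\nu}\|\hat g\|^2,\qquad E^2=\oint\Lambda^{1-\nu}\|\hat g+\chi\hat v\|^2.$$
For $0<a<2$ we have $\int_0^\infty n_t\,t^{a/2-1}dt=\pi\Lambda^a/\sin(\pi a/2)$. Integrate the first inequality with $a=1$, and apply Cauchy–Schwarz in $t$ with $a=1\mp\nu$. Integrate the second with $a=1-\nu$. This gives
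$$-\oint\Lambda\operatorname{Re}\langle\hat g,\hat v\rangle\le\frac{\bar c}{c_\nu}UW,\qquad\bar\mu^2\oint\Lambda^{1-\nu}\|\hat v\|^2\le W^2.\tag{12}$$

Since $W\le U+E$, the first part of (12) yields
$$c_\nu U^2\le\oint\Lambda\operatorname{Re}\langle\chi\hat v,\hat v\rangle\le EU+\frac{\bar c}{c_\nu}U(U+E).$$
Hence $\Gamma U\le2E$, and $U+W\le5E/\Gamma$. By (10) and the second part of (12),
$$E\le\sqrt3\,\|\mathcal T_\omega v\|_\infty+\frac\Gamma{10}(U+W)\le\sqrt3\,\|\mathcal T_\omega v\|_\infty+\frac E2.$$
As $\sigma\|v\|_\infty\le U$, this proves (11).

*Step 3: removing the decay assumption.* We show that, for every $\omega\ge1$,
$$\|v\|_N\le B\|\mathcal T_\omega v\|_N\qquad\text{for all sequences }v\text{ and all finite }N.\tag{13}$$
This holds for large $\omega$, because $\|g\|_N\ge\omega\bar\mu\|v\|_N$ and $\phi$ is a bounded filter. Suppose it holds at $\omega$. Since $\Phi$ is 1-Lipschitz, it holds with $2B$ in place of $B$ at each $\omega'\ge1$ with $|\omega'-\omega|\le1/(2B)$.

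Fix $v$ and $N$. The $k$th term of $\mathcal T_{\omega'}v$ is $v_k+\omega'\Phi(z^*+v_k)$ plus a function of earlier terms. The map $I+\omega'\Phi$ is a bijection by (8) and Section 1.2. We can therefore redefine $v_k$ for $k>N$ so that $\mathcal T_{\omega'}v$ vanishes after time $N$. The bound with $2B$ shows that the new sequence has finite norm, and (11) then gives (13) at $\omega'$. Finitely many such steps reach $\omega=1$.

*Step 4: the iterates.* For $v_k=u_k-z^*$, the identity $\Phi(u_k)=z_k-u_k$ reads
$$(\mathcal T_1v)_k=\sum_jp_j(1-\lambda_j)^k(z_0-z^*).$$
Since $r(1-\lambda_j)=1/(1+\tau_j)\le1/(1+\sigma)$, this sequence has norm at most $\sqrt{2/\sigma}\,\|z_0-z^*\|$. By (13),
$$\|z_k-z^*\|\le2\|v_k\|\le C\sigma^{-3/2}(1-\sigma)^k\|z_0-z^*\|.$$
The theorem follows because $1/\sigma=O(\kappa^\gamma)$. ∎

### 4.4 Tightness of Interaction Dominance of Order $m$

We now extract the links from the coefficients of an arbitrary convergent method.

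*Proof of (i)⇒(ii) in Theorem 1.* Write
$$p^T\big((1+\eta)I-M\big)^{-1}b=\frac{R(\eta)}{D(\eta)}$$
in lowest terms. The polynomials are real, $D$ is monic of degree $n\le m$, and $\deg R<n$. On $L_\xi$ we have $F(u_k)=\xi z_k/(1+s\xi)$. With $1/\zeta=1+\eta$, the recursion gives
$$\hat z=\frac{1+\eta}\eta\cdot\frac{(1+s\xi)D(\eta)}{P_\xi(\eta)}\,z_0,\qquad P_\xi=(1+s\xi)D+\xi R.$$

Let $\xi\in K$. Since $z_k\to0$, this rational function has no pole with $|1+\eta|\ge1$. In particular $D(0)=0$ and $\xi\ne0$. Then $P_\xi$ and $D$ are coprime, so every root of $P_\xi$ satisfies $|1+\eta|<1$ and has negative real part.

Expand $P_\xi(\eta)=\sum_{j=0}^n\pi_j(\xi)\eta^j$. Each $\pi_j$ is an affine function of $\xi$ with real coefficients, and
$$\pi_0(\xi)=R(0)\xi,\qquad\pi_n(\xi)=1+s\xi.$$
By the Gauss–Lucas theorem, the roots $\eta_i$ of the derivative $P_\xi^{(j-1)}$ also have negative real part. Thus no $\pi_j$ vanishes on $K$, and for $1\le j\le n$,
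$$\operatorname{Re}\frac{j\,\pi_j(\xi)}{\pi_{j-1}(\xi)}=\operatorname{Re}\frac{P_\xi^{(j)}(0)}{P_\xi^{(j-1)}(0)}=-\sum_i\operatorname{Re}\frac1{\eta_i}>0.\tag{14}$$

Let $\xi_j\in\mathbb R\cup\{\infty\}$ be the zero of $\pi_j$, with $\xi_j=\infty$ if $\pi_j$ is constant. Then $\xi_0=0$ and $\xi_n=-1/s$. Whenever $\xi_{j-1}\ne\xi_j$, the ratio $\pi_j/\pi_{j-1}$ is a real Möbius map. The preimage of the closed left half-plane, including $\infty$, is a closed disc $\mathcal D_j$ on the Riemann sphere. This disc is symmetric about the real axis, and it misses $K$ by (14). It meets the circle $\mathbb R\cup\{\infty\}$ in an arc with endpoints $\xi_{j-1}$ and $\xi_j$.

These arcs, at most $m$ in number, form a path from $0$ to $-1/s$ that avoids the positive point of $K$. So they cover $[-1/s,0]$, and each meets it in an interval. The disc or half-plane having that interval as diameter lies inside $\mathcal D_j$. Hence at most $m$ links cover $[0,1/s]$. ∎

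*Proof of Corollary 1.* Every interval of length below $2\bar A$ is a link of $K_{\rm int}$. Conversely, $-t+i\bar A\in K_{\rm int}$ for $0\le t\le\rho$, so every link inside $[0,\rho]$ has length below $2\bar A$. Also, $[t,\infty]$ is a link exactly when $t>\rho$. Thus order $m$ holds at some $s\in(0,1/\rho)$ exactly when $2m\bar A>\rho$, and at $s=0$ exactly when $2(m-1)\bar A>\rho$. Theorem 1 gives (a), (b) and the upper bound in (c).

For the lower bound in (c), the method acts on $L_\xi$ as an explicit method acts on $L_{\xi-h\xi^2}$. Let $\tilde K=\{\xi-h\xi^2:\xi\in K_{\rm int}\}$. It contains a positive number: take $\xi=\beta$ if $h\beta<1$, and otherwise take $|\xi|=\beta$ and $\operatorname{Re}\xi=1/(2h)$. By Theorem 1, $\tilde K$ has order $m$ at $0$. In particular it misses $(-\infty,0]$, which forces $h\beta<1$.

Pull the links of $\tilde K$ back by $t\mapsto t+ht^2$. They cut $[0,\rho]$ into at most $m$ intervals. Let one of them have midpoint $t$ and half-length $\ell$, and put $w=t+1/(2h)$. Condition (4), applied to the image of $-t+i\bar A$, expands to
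$$4w^2(\ell^2-\bar A^2)<(\ell^2+\bar A^2)^2.$$
We have $2w\ge2\ell+\beta\ge\max\{4\ell,\beta\}$. If $\ell>\bar A$, the bound $2w\ge4\ell$ gives $\ell^2<\frac43\bar A^2$, and then $2w\ge\beta$ gives $\ell^2-\bar A^2<6\bar A^4/\beta^2$. So in all cases $\ell<\bar A(1+3\bar A^2/\beta^2)$. Therefore
$$m>\frac\rho{2\bar A}-\frac{3\rho\bar A}{2\beta^2}\ge\frac\rho{2\bar A}-\frac34.\qquad∎$$

Finally, we bound the speed of gradient methods with unlimited memory and arbitrary scalar coefficients.

**Proposition 4.1.** *Let $K=K_{\rm ang}$ and $\ell=\frac{\pi\log\kappa}{2\arccos c}$, or let $K=K_{\rm int}$ with $\beta\ge2\bar A$ and $\ell=\frac{\pi\rho}{2\bar A}$. For every $N\ge1$ there is a quadratic objective with $F\in\mathcal F(K)$ such that every sequence with $z_0=0$ and $z_{k+1}\in\operatorname{span}\{F(z_0),\dots,F(z_k)\}$ satisfies*
$$\|F(z_N)\|\ge\exp(-20Ne^{-\ell})\,\|F(z_0)\|.$$

Halving the residual thus takes $\Omega(\kappa^{\pi/(2\arccos c)})$ gradients in the first case and $\Omega(e^{\pi\rho/(2\bar A)})$ in the second. For such methods, an exponential dependence on the order cannot be avoided.

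*Proof.* Let $P$ be a real polynomial of degree at most $N$ with $P(0)=1$. The function $f=N^{-1}\log^+(|P|/\max_K|P|)$ is subharmonic and vanishes on $K$. Since $[\beta/2,\beta]\subset K$, Bernstein's bound for the growth of a polynomial off an interval gives $f\le\log15<3$ on $|\xi|\le\beta$. We claim that $f(0)\le20e^{-\ell}$. This is clear for $\ell\le1$, so let $\ell>1$.

Consider the channel $\{\mu<|\xi|<\beta,\ |\arg(-\xi)|<\arccos c\}$ in the first case, and $\{-\rho<\operatorname{Re}\xi<0,\ |\operatorname{Im}\xi|<\bar A\}$ in the second. It is conformal to the rectangle $0<x<\ell$, $|y|<\pi/2$, with the sides $y=\pm\pi/2$ in $K$ and the end $x=0$ nearest the origin.

Let $f^*$ be the maximum of $f$ on the cross-section $x=1$. This cross-section and part of $K$ enclose both the origin and the end $x=0$, so $f\le f^*$ there. The harmonic function $\frac2\pi\arctan(\cos y/\sinh x)$ equals $1$ on that end and lies between $0$ and $\frac4\pi e^{-x}$. Using it at both ends, the maximum principle gives
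$$f^*\le\tfrac4\pi\big(e^{-1}f^*+3e^{1-\ell}\big).$$
This proves the claim, and so $\max_K|P|\ge\exp(-20Ne^{-\ell})$.

By the minimax theorem and Carathéodory's theorem, there are finitely many points $\xi_i\in K$ and probability weights $\omega_i$ such that
$$\sum_i\omega_i|P(\xi_i)|^2\ge\exp(-40Ne^{-\ell})$$
for all these $P$ at once. Take $L=\sum_i\big(L_{\xi_i}(x_i,y_i)+\sqrt{\omega_i}\,x_i\big)$. The inequalities defining either class pass to direct sums; for the angle bound, use Cauchy–Schwarz. The span condition gives $F(z_N)=P(\nabla F)F(0)$ for one such $P$, which finishes the proof. ∎

## 5 Conclusion

We showed that positive interaction dominance is the exact limit of proximal methods with one stored vector and of gradient methods with two. Each further damping parameter adds one link, and no constant-coefficient method with the same oracle gains more from an additional vector. Two-dimensional quadratics therefore decide how much memory a whole nonlinear class requires.

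We do not know whether quadratics also decide the best rate. For the angle-bounded class, the optimal exponent among methods satisfying the span condition lies between $\pi/(2\arccos c)$ and $\pi/(2\arccos\sqrt c)$, and its exact value remains open.
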